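# Exact and asymptotically efficient sequential likelihood inference on value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gibbs posterior updates a prior for value-at-risk (VaR) without a model for the claims, but its probabilities are only approximately calibrated. Exact Bayesian updating would follow from a statistic whose law depends on the loss distribution through its VaR alone. No fixed sample provides an informative statistic of this kind, and we determine what one costs under sequential sampling. The claims are independent and identically distributed, the level is fixed, and VaR is expressed on a bounded scale. For every sufficiently small precision $\sigma$, we construct a randomized estimator whose error has one known, nearly normal law under every distribution with an identifiable VaR. If the density is positive and Hölder-1/2 near the VaR, the number $N$ of claims used is asymptotically the number the sample quantile needs for the same precision, and no exact procedure uses fewer. Beyond that number, the smallest possible value of $P(N>m)$ is $\sigma^{-1}m^{-3/4}$, up to logarithmic factors. Exactness is therefore free to first order in probability, although it forces an infinite expected sample size.

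*Keywords and phrases:* Bahadur remainder; Bernoulli factory; direct posterior; Gibbs posterior; nuisance parameter; sequential estimation.

## 1 Introduction

The capital that Solvency II requires of an insurer is a 99.5% value-at-risk (VaR), a quantile of an unknown loss distribution. Insurers often have prior information about this quantile and little about the rest of the distribution. Syring, Hong and Martin (2018) point out the resulting difficulty for Bayesian inference: a parametric model may be wrong, while a nonparametric prior may affect the answer in unintended ways. Finding no probability model that ties the claims to VaR alone, they use a Gibbs posterior, in which a discrepancy function takes the place of the log-likelihood.

The search for such a link is old. Jeffreys (1961) proposed a substitution likelihood for the median, studied further by Lavine (1995). Monahan and Boos (1992) asked that a proposed likelihood give correct posterior probabilities under every prior, which is the case when it is the density of a statistic. Gibbs posteriors (Chernozhukov and Hong 2003; Bissiri et al. 2016) instead have a scale that is tuned to give approximate coverage; see Syring and Martin (2019) and, recently, Pourmohamad et al. (2026) and Tanaka (2026). Distribution-free confidence intervals, including sequential ones (Farrell 1966; Howard and Ramdas 2022), have guaranteed coverage. But their sampling laws still depend on the unknown distribution, so they do not supply a likelihood.

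There is a parametric precedent. For a normal mean, no fixed sample gives a nontrivial test whose power is free of the variance (Dantzig 1940), but two-stage sampling does, at little cost (Stein 1945). In this paper we prove an analogue in which the nuisance parameter is the entire loss distribution, and we find its optimal cost.

Take iid claims, transformed to $[0,1]$, and a fixed level $q$. For all sufficiently small $\sigma$ we construct a stopping time $N$ and a randomized estimator $T$ such that
$$T\ \overset{d}{=}\ \theta^\star+\sigma\Big(G+\frac{W}{\log(1/\sigma)}\Big),\tag{1}$$
where $\theta^\star$ is the VaR, and $G$ and $W$ are independent standard normal and standard Cauchy variables. This identity is exact for every distribution with an identifiable VaR, discrete and singular ones included.

Suppose in addition that the density $f$ is positive and Hölder-1/2 near $\theta^\star$. Let $n^\star=q(1-q)/\{f(\theta^\star)\sigma\}^2$, the sample size at which the sample quantile has asymptotic standard error $\sigma$. Then:

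- $N/n^\star\to1$ in probability as $\sigma\to0$, and no procedure satisfying (1) uses asymptotically fewer claims.
- For each $\eta>0$ and all large $m\ge(1+\eta)n^\star$, the probability $P(N>m)$ is $\sigma^{-1}m^{-3/4}$ up to powers of $\log m$. No procedure satisfying (1) improves on this by more than such powers.

Two further results follow. Claims can be converted into pseudo-claims on which the Gibbs posterior is exactly a Bayesian posterior, again with optimal tail exponent $3/4$. And from a fixed sample of $m$ claims, over a Hölder-type class, the smallest total variation error with which (1) can hold at $\sigma\asymp m^{-1/2}$ is $m^{-1/4}$, up to logarithms.

Our methods are closest to the Bernoulli factory of Keane and O'Brien (1994), which turns a coin of unknown bias into a coin whose bias is a given function of it. Paes Leme and Schneider (2022) treat finitely many coins. From Nacu and Peres (2005) and Łatuszyński et al. (2011) we take the idea of stopping according to approximations that increase on average as samples are merged. The link between stopping tails and polynomial approximation appears in Nacu and Peres (2005) and Holtz et al. (2011). Blanchet et al. (2019) compare a sample with its two halves to obtain unbiased quantile estimators under regularity conditions; this fixes the mean of the error but not its law. Optimizing over a confidence set is the device of Berger and Boos (1994), and $3/4$ is the exponent of the remainder in Bahadur (1966). Our contribution is the optimal sample size under an exactness requirement that imposes no smoothness at all.

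Section 2 fixes the setting. Section 3 gives the construction, proves that it is exact, tunes it for efficiency, and proves the lower bounds. Section 4 treats the two further results, and Section 5 discusses limitations. The rate calculations are in the Appendix.

## 2 Review of direct posteriors

Fix $q\in(0,1)$, and let $X_1,X_2,\ldots$ be iid claims from $P$. Quantiles commute with continuous increasing maps, so we apply a fixed map such as $x\mapsto x/(1+x)$ and take $P$ to be supported on $[0,1]$. All errors are measured on this scale. Write $Q$ for the quantile function of $P$, and $\theta^\star=\theta(P)=Q(q)$ for its VaR.

Let $\mathcal P$ be the set of all $P$ for which $Q$ is continuous at $q$. This says only that the $q$-quantile is unique. For statements about sample size we use the subclass $\mathcal R(M)$ on which, for some $s\in[1/M,M]$,
$$|Q(q+y)-\theta^\star-sy|\le M|y|^{3/2},\qquad 0<q+y<1.$$
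A density $f$ that is positive and Hölder-1/2 near $\theta^\star$ satisfies this for some $M$, with $s=1/f(\theta^\star)$. We put $n^\star=q(1-q)s^2/\sigma^2$.

Given observations $x_1,\ldots,x_\nu$, a prior $\Pi$ and a scale $\omega>0$, the Gibbs posterior of Syring et al. (2018) is proportional to
$$\exp\Big\{-\omega\sum_{i=1}^\nu\ell_\theta(x_i)\Big\}\Pi(d\theta),\qquad \ell_\theta(x)=(x-\theta)(q-1\{x<\theta\}).\tag{2}$$
Their linking function differs from this one by a term free of $\theta$.

A *scheme* consists of a stopping time $N$, almost surely finite under each $P\in\mathcal P$, and an output $T$ computed from the first $N$ claims. Both may use independent random numbers. The scheme is *exact* for a family of densities $k(t\mid\theta)$ if $T$ has density $k(\cdot\mid\theta(P))$ under every $P\in\mathcal P$.

Suppose a scheme is exact, and $P$ is drawn from any prior on $\mathcal P$ under which $\theta(P)\sim\Pi$. By Bayes' theorem, the conditional law of the VaR given $T$ is
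$$\Pi(d\theta\mid T)\propto k(T\mid\theta)\,\Pi(d\theta).\tag{3}$$
No other feature of the prior enters. If $k$ is a location family, then $T-\theta^\star$ is also an exact frequentist pivot.

Two features of this setting are unavoidable. First, $N$ must be unbounded unless $k$ is free of $\theta$. If $N$ were bounded, then under $u\delta_x+(1-u)\delta_y$, with $x<y$, the probability of $T\in B$ would be a polynomial in $u$. It equals $\int_Bk(t\mid x)\,dt$ for $u>q$ and $\int_Bk(t\mid y)\,dt$ for $u<q$, so these would agree.

Second, a location family requires a bounded scale. For $\alpha<\min(q,1-q)$, the law $\alpha P+(1-\alpha)\delta_y$ has VaR $y$. It gives $\{T\in B\}$ probability at least $\alpha^mP(T\in B,N\le m)$, however large $y$ is.

## 3 Exact likelihood for VaR

### 3.1 Construction

Break ties among the claims with independent uniform variables. We may then write $X_i=Q(U_i)$, where the $U_i$ are iid uniform and have the observed ranks. The *true signs* $S_i^\star=1\{U_i\le q\}$ are iid Bernoulli$(q)$ under every $P$.

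The idea is to estimate $k(t\mid\theta^\star)$ without bias by a function of the unobserved pair $(\theta^\star,S^\star)$, and then to minimize that function over all plausible pairs. If the function is nearly constant over those pairs, the minimum is nearly a probability density, and we can usually stop and sample from it.

**Inputs.** The target $k(t\mid\theta)$ is a positive density on a Euclidean space. It is continuous in $\theta$ and has a right derivative with $|\partial_\theta k|\le k/\tau$, for some $\tau>0$. We also need a block size $n$, an initial slope $b_0\in(0,2\log n]$, and a real function $g(t\mid\theta,S)$ of $S\in\{0,1\}^n$ that is continuous in $\theta$. Let $\gamma(t\mid\theta,p)$ be the mean of $g$ when $S$ has iid Bernoulli$(p)$ entries. We require $\gamma(t\mid\theta,q)=k(t\mid\theta)$, and define
$$\lambda_b(t\mid\theta)=b\,\partial_\theta k(t\mid\theta)+\partial_p\gamma(t\mid\theta,q).$$
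Throughout, $n\ge n_0$, where $n_0\ge2^{25}$ is a large constant depending only on $q$. For levels $j=0,1,\ldots$, put
$$m_j=2^jn,\qquad w_j=m_j^{-1/2}\log m_j,\qquad r_j=m_j^{-3/4}(\log m_j)^3.$$

**Slopes.** Claims are assigned, as needed, to a pilot stream or to an independent main stream. The inputs $n$, $b_0$ and $g$ may depend on an initial part of the pilot. Let $\tilde Q_m$ be the empirical quantile function of the first $\lceil m/\log m\rceil$ pilot claims, and let
$$\hat s(m)=\sqrt m\,\{\tilde Q_m(q+m^{-1/2})-\tilde Q_m(q)\},\quad\text{truncated to }[1/\log m,\ \log m].$$
Set $\rho_0=r_0$. At level $j\ge1$, *update* to $(b_j,\rho_j)=(\hat s(m_j),r_j)$ if
$$|\hat s(m_j)-b_{j-1}|\,w_j\le\rho_{j-1}-r_j,$$
and otherwise keep the previous pair. Thus $\rho_j$ is a reserve that pays for changes of slope:
$$|b_j-b_{j-1}|w_j\le\rho_{j-1}-\rho_j,\qquad\text{and hence}\qquad|b_j-b_0|w_j\le r_0.\tag{4}$$
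Counting level 0 as an update, we also have that
$$\text{the last update level }i\le j\text{ satisfies }m_i>\sqrt{m_j}.\tag{5}$$
Otherwise $\rho_{j-1}=r_i\ge m_j^{-3/8}\ge r_j+2w_j\log m_j$, which would force an update at level $j$. In particular, $\rho_j\to0$.

**Lower approximations.** For a sign vector $S$, let $Z(S)$ be $q$ minus the average of its entries. For $S\in\{0,1\}^{m_j}$, let $\bar g$ be the average of $g$ over its $2^j$ consecutive blocks of length $n$, and put
$$\Psi_j(t\mid\theta,S)=\bar g(t\mid\theta,S)+\lambda_{b_j}(t\mid\theta)Z(S)-\big(\rho_j/\tau+m_j^{-3/4}\big)k(t\mid\theta).$$
Consider the first $m_j$ main claims. Call $(\theta,S)$ a *candidate* if, for some integer $J$ with $|J/m_j-q|\le w_j$, the vector $S$ marks the $J$ lowest-ranked claims and $X_{(J)}\le\theta\le X_{(J+1)}$. The true pair is a candidate whenever $|Z(S^\star)|\le w_j$. Define
$$L_j(t)=\Big\{\inf_{\text{candidates}}\Psi_j(t\mid\theta,S)\Big\}_+ .$$
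Below, $\|\cdot\|$ denotes the integral over $t$.

**Algorithm 1 — Exact likelihood for VaR.** For $j=0,1,\ldots$, do:

1. Extend the main sample to $m_j$ claims. Let $\bar A_{j-1}$ be the average of the functions $A_{j-1}$ computed from its two halves, with $\bar A_{-1}=0$.
2. Set $A_j=\bar A_{j-1}+\alpha_j(L_j-\bar A_{j-1})_+$, where $\alpha_j\in[0,1]$ is the largest value for which $\|A_j\|\le1$.
3. With probability $\|A_j-\bar A_{j-1}\|/(1-\|\bar A_{j-1}\|)$, where $0/0=0$, stop and draw $T$ from the density proportional to $A_j-\bar A_{j-1}$.

Steps 1 and 2 define $A_j$ recursively as a function of any $m_j$ claims, with the same pilot used throughout.

### 3.2 Properties

The true pair occasionally fails to be a candidate, and then $L_j$ may be too large. The main point of the next proof is that later levels absorb these errors completely.

**Theorem 3.1.** *Suppose that, for every pilot outcome, every $j$ and $t$, and every $\theta\in[0,1]$:*

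*(i) $|\Psi_j(t\mid\theta',S)|\le m_j^2\,k(t\mid\theta)$ for all $\theta'\in[0,1]$ and all $S$;*

*(ii) for iid Bernoulli$(q)$ signs $S$, the event $\{|Z(S)|\le w_j,\ \Psi_j(t\mid\theta,S)\ge0\}$ has probability at least $1-m_j^{-31}$.*

*Then Algorithm 1 stops almost surely under every $P\in\mathcal P$, and it is exact for $k$.*

*Proof.* Fix $P\in\mathcal P$ and condition on the pilot stream.

*Step 1: the law of the output.* Call a function of $m_j$ claims invariant if it is unchanged when the two halves of any dyadic union of two or more blocks are interchanged. The functions $L_j$, $\bar A_{j-1}$ and $A_j$ are invariant. We claim that, for invariant $F\ge0$,
$$E[F;\ \text{level }j\text{ is reached}]=E[F\,(1-\|\bar A_{j-1}\|)].$$
This is clear for $j=0$. If it holds at level $j$, then including the continuation probability in $F$ gives
$$E[F;\ \text{no stop by level }j]=E[F\,(1-\|A_j\|)].\tag{6}$$
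A function invariant at level $j+1$ is invariant in its first half when the second half is fixed. Applying (6) to the first half, and averaging over the interchange of the halves, proves the claim at level $j+1$.

It follows that $T$ has subdensity $E(A_j-\bar A_{j-1})$ on the event of stopping at level $j$. Since $E\bar A_{j-1}=EA_{j-1}$, its subdensity on the event of stopping by level $j$ is $EA_j$. These functions increase to a limit $A_\infty$.

*Step 2: $A_\infty\le k(\cdot\mid\theta^\star)$.* Fix $t$. Write $k=k(t\mid\theta^\star)$ and $\Psi_j^\star=\Psi_j(t\mid\theta^\star,S^\star)$, and note that $E\Psi_j^\star\le k$. It suffices to show that the overshoot
$$O_j=(A_j(t)-\Psi_j^\star)_+/k$$
has mean tending to zero. By (i), $O_j\le m_j^3$.

Let a bar denote the average over the two halves. On the event in (ii) we have $L_j(t)\le\Psi_j^\star$. On the same event, (4) and $|\partial_\theta k|\le k/\tau$ give
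$$\bar\Psi^\star_{j-1}\le\Psi_j^\star-(m_{j-1}^{-3/4}-m_j^{-3/4})k\le\Psi_j^\star-\tfrac12m_j^{-3/4}k.$$
Since $A_j\le\max(\bar A_{j-1},L_j)$, we obtain, outside an event of probability at most $m_j^{-31}$,
$$O_j\le\big(\bar O_{j-1}-\tfrac12m_j^{-3/4}\big)_+,\tag{7}$$
with $\bar O_{-1}=0$.

Put $x_j=m_j^6EO_j^8$ and $\pi_j=P(O_j>0)$. The two halves are independent. Separating the case in which both of their overshoots are positive gives
$$E\bar O_{j-1}^8\le(2^{-7}+\pi_{j-1})EO_{j-1}^8.$$
Also $E\bar O_{j-1}^8\le EO_{j-1}^8$ by convexity. Hence (7) and Markov's inequality yield
$$x_j\le(\tfrac12+64\pi_{j-1})x_{j-1}+1/n,\qquad\pi_j\le2^{14}x_{j-1}+1/n,$$
with $x_0,\pi_0\le1/n$. Because $n\ge2^{25}$, induction gives $x_j\le4/n$ and $\pi_j\le2^{-8}$ for all $j$. Therefore $EO_j\to0$.

*Step 3: $\|A_\infty\|=1$.* Since $Q$ is continuous at $q$, the candidate values of $\theta$ converge uniformly to $\theta^\star$ in probability. When $|Z(S^\star)|\le w_j$, a candidate sign vector differs from $S^\star$ in at most a fraction $2nw_j\to0$ of the blocks. By the continuity of $g$ and the law of large numbers, $\bar g\to k(t\mid\theta^\star)$ in probability, uniformly over candidates. The other terms of $\Psi_j$ vanish because $b_jw_j\to0$ and $\rho_j\to0$.

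Thus $L_j(t)\to k(t\mid\theta^\star)$ in probability. By construction,
$$\|A_j\|\ge\min(1,\|L_j\|)\ge\int\min\{L_j(t),k(t\mid\theta^\star)\}\,dt,\tag{8}$$
and the mean of the right side tends to 1 by dominated convergence. So the algorithm stops almost surely. Together with Step 2, this gives $A_\infty=k(\cdot\mid\theta^\star)$ almost everywhere. □

### 3.3 Tuning the scheme

For efficiency, the normal part of the error in (1) should come from the sampling error of the signs, so that almost no noise has to be added. Put $\Lambda=\log(1/\sigma)$ and $\tau=\sigma/\Lambda$. Let $c$ be the Cauchy density with scale $\tau$, and let $k_\sigma$ be its convolution with $\mathsf N(0,\sigma^2)$. The target $k(t\mid\theta)=k_\sigma(t-\theta)$ is then the law in (1).

With $m_*=\lceil\sigma^{-2}\rceil$, choose
$$n=\big\lceil q(1-q)\,\hat s(m_*)^2/\sigma^2\big\rceil,\qquad b_0=\beta:=\sigma\sqrt{n/\{q(1-q)\}}.$$
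For one block of true signs, $\beta Z(S^\star)$ has mean zero and variance $\sigma^2$. Set
$$g(t\mid\theta,S)=c\big(t-\theta-\beta Z(S)\big)+\delta(t-\theta),\qquad\delta(x)=k_\sigma(x)-Ec\big(x-\beta Z(S^\star)\big).$$
The known function $\delta$ corrects the normal approximation to the binomial law. When $\beta\approx s$, the quantity $\theta+\beta Z(S)$ is nearly the same for all candidates, so the algorithm usually stops at level 0.

**Theorem 3.2.** *There is $\sigma_0>0$, depending only on $q$, such that for $0<\sigma\le\sigma_0$ this scheme has the following properties.*

*(a) Identity (1) holds under every $P\in\mathcal P$.*

*(b) For $M\ge1$ and $\eta\in(0,1]$ there is $C=C(q,M,\eta)$ such that, for all $P\in\mathcal R(M)$ and all integers $m\ge\max\{3,(1+\eta)n^\star\}$,*
$$P(N>m)\le C\sigma^{-1}m^{-3/4}(\log m)^C.$$
*Moreover, $N/n^\star\to1$ in probability as $\sigma\to0$ under each such $P$. Here $N$ counts both pilot and main claims.*

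The proof is in Appendix A.

### 3.4 Optimality

The next bound applies to any target family, and it allows the scheme to be inexact.

**Theorem 3.3.** *Let $P$ have a continuous, positive density near $\theta^\star$. There are $c_0>0$ and $m^\circ$, depending only on $P$ and $q$, for which the following holds when $m\ge m^\circ$. Suppose that a scheme, a set $B$, a function $\phi$ and numbers $\epsilon,\Delta\ge0$ satisfy*
$$|P'(T\in B)-\phi(\theta(P'))|\le\epsilon\quad\text{for all }P'\in\mathcal P,\tag{9}$$
*and that $\phi(y)-\phi(x)\ge\Delta(y-x)$ for $\theta^\star\le x\le y\le\theta^\star+m^{-1/2}$. Then*
$$\epsilon+P(N>m)\ge c_0\Delta\,m^{-3/4}(\log m)^{-9/4}-m^{-1}.$$
*If $P$ is uniform on $[0,1]$, then (9) is needed only on $\mathcal R(M_0)$, for some $M_0=M_0(q)$.*

*Proof.* We construct a path of distributions along which the VaR oscillates too quickly for $m$ claims to follow. Put
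$$r=\lceil\log m\rceil,\qquad v=(mr)^{-1/2},\qquad\kappa=(v/r)^{3/2}=m^{-3/4}r^{-9/4}.$$
Fix smooth functions $\chi_0$ and $\chi$. Let $\chi_0$ vanish at 0 and 1 and equal 1 near $q$. Let $\chi$ be supported in $[-1,3]$ and equal 1 on $[0,2]$. Define
$$H_0=-v\chi_0,\qquad H_1(u)=H_0(u)+\kappa\,\chi\Big(\frac{u-q}{v}\Big)\cos\Big(\frac{2\pi r(u-q)}{v}\Big).$$
For large $m$, the derivatives $h_i=H_i'$ satisfy
$$\int h_i=0,\qquad\int h_i^2\le Cv^2,\qquad|h_i|\le C(v/r)^{1/2},\qquad|h_i'|\le C(v/r)^{-1/2}.\tag{10}$$

For $a\in[1/2,1]$, let $P_{i,a}$ be the law of $Q(U)$ when $U$ has distribution function $u+aH_i(u)$. Near $q$, the function $Q$ is continuously differentiable, with $s=Q'(q)>0$. Hence $P_{i,a}\in\mathcal P$, and its VaR is $Q(u_{i,a})$, where $u_{i,a}\in[q,q+2v]$ and
$$u_{0,a}=q+av,\qquad u_{1,a}=q+av-a\kappa\cos\{2\pi r(u_{1,a}-q)/v\}.$$
The argument of the cosine differs from $2\pi ra$ by at most $2\pi r\kappa/v=o(1)$. At the points $a_l=(r+l)/(2r)$, $l=0,\ldots,r$, we therefore have
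$$(-1)^{r+l}\{\phi(\theta(P_{0,a_l}))-\phi(\theta(P_{1,a_l}))\}\ge\Delta s\kappa/4.\tag{11}$$

On the other hand,
$$p_i(a):=P_{i,a}(T\in B,N\le m)=E\Big[1\{T\in B,N\le m\}\prod_{l=1}^m\{1+ah_i(U_l)\}\Big]$$
is a polynomial in $a$. For complex $|a|\le2$, the Cauchy–Schwarz inequality gives $|p_i(a)|\le(1+4\int h_i^2)^{m/2}\le2$. By Cauchy's estimate, $|p_i^{(r)}|\le2\,r!$ on $[0,1]$. Thus its $r$th difference satisfies
$$\Big|2^{-r}\sum_{l=0}^r(-1)^l\binom rl p_i(a_l)\Big|\le2^{-r}(2r)^{-r}\,2\,r!\le2\cdot4^{-r}.\tag{12}$$

By (9), $p_i(a)$ is within $\epsilon+P_{i,a}(N>m)$ of $\phi(\theta(P_{i,a}))$. Since $r\sup|h_i|\to0$, the likelihood ratio above has $L^r$ norm at most $\exp(mr\int h_i^2)\le C$. Hölder's inequality gives
$$P_{i,a}(N>m)\le C\,P(N>m)^{1-1/r}\le Ce^2\{P(N>m)+m^{-2}\}.$$
Averaging (11) with the weights $2^{-r}\binom rl$ and using (12), we get
$$\Delta s\kappa/4\le4\cdot4^{-r}+2\epsilon+C\{P(N>m)+m^{-2}\}.$$
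As $4^{-r}=o(1/m)$, the bound follows.

Finally, (10) shows that the $h_i$ are uniformly small and uniformly Hölder-1/2. So if $P$ is uniform, all the $P_{i,a}$ lie in one class $\mathcal R(M_0)$. □

**Corollary 3.4.** *Let $P$ be as in Theorem 3.3, and let $n^\star=q(1-q)/\{f(\theta^\star)\sigma\}^2$. For each $\sigma\le\sigma_0$, take any scheme that satisfies (1) on $\mathcal P$.*

*(a) For every $\eta\in(0,1)$, $P\{N\le(1-\eta)n^\star\}\to0$ as $\sigma\to0$.*

*(b) There are $c_0>0$ and $m^\circ$, depending only on $P$ and $q$, such that for all $m\ge\max(m^\circ,n^\star)$,*
$$P(N>m)\ge c_0\sigma^{-1}m^{-3/4}(\log m)^{-9/4}.$$
*In particular, $EN^a=\infty$ for every $a>3/4$.*

*Proof.* For (b), take $B=(\theta^\star,\infty)$ and $\epsilon=0$. Then $\phi'(\theta)=k_\sigma(\theta^\star-\theta)$. Since $m^{-1/2}\le C\sigma$, Theorem 3.3 applies with $\Delta$ a constant multiple of $1/\sigma$.

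For (a), fix $a,h>0$, and let $E=\{N\le(1-\eta)n^\star,\ |T-\theta^\star|\le a\sigma\}$. Let $P'$ be the law of $Q(U)$, where $U$ has constant density on each side of $q$ and puts mass $q-h\sigma/s$ below $q$. Then $\theta(P')=\theta^\star+h\sigma+o(\sigma)$. Writing $\Phi$ for the standard normal distribution function, (1) gives $\limsup P'(E)\le\Phi(a-h)$.

The likelihood ratio of the first $\lfloor(1-\eta)n^\star\rfloor$ uniforms is monotone in a binomial count, whose standardized shift tends to $h\sqrt{1-\eta}$. Suppose $P(E)\to\pi>0$ along a subsequence. The Neyman–Pearson lemma and the central limit theorem give
$$\liminf P'(E)\ge\Phi\big(\Phi^{-1}(\pi)-h\sqrt{1-\eta}\big).$$
The two bounds are incompatible for large $h$. Hence $P(E)\to0$, and letting $a\to\infty$ proves (a). □

## 4 Examples

### 4.1 An exactly Bayesian Gibbs posterior

The exponential in (2) is proportional to the likelihood of the asymmetric Laplace density $\omega q(1-q)e^{-\omega\ell_\theta(x)}$ (Yu and Moyeed 2001). Claims need not follow this law, but they can be converted into observations that do.

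**Theorem 4.1.** *Fix $\nu\ge1$ and $\omega>0$. There is a scheme whose outputs $T_1,\ldots,T_\nu$ are iid asymmetric Laplace with location $\theta(P)$, under every $P\in\mathcal P$. The Gibbs posterior (2) computed from these outputs is therefore the conditional law (3), for every prior $\Pi$. For $P\in\mathcal R(M)$ and $m\ge3$,*
$$P(N>m)\le Cm^{-3/4}(\log m)^C,\qquad C=C(q,M,\nu,\omega).$$

The proof is in Appendix A.4. Theorem 3.3, with $B=\{t:t_1>\theta^\star\}$, shows that the exponent is optimal. We do not claim that this scheme has $N\approx\nu$.

### 4.2 A fixed number of claims

Suppose only $m$ claims are available. Fix $M\ge M_0$ and put $\sigma=M/\sqrt m$. Define
$$e_m=\inf_T\ \sup_{P\in\mathcal R(M)}d_{\rm TV}\big(\text{law of }T,\ k_\sigma(\cdot-\theta(P))\big),$$
where the infimum is over randomized statistics of $m$ claims.

**Corollary 4.2.** *For large $m$, with positive constants depending only on $q$ and $M$,*
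$$c_0m^{-1/4}(\log m)^{-9/4}\le e_m\le Cm^{-1/4}(\log m)^C.$$

*Proof.* On $\mathcal R(M)$ we have $n^\star\le m/4$. Run the scheme of Theorem 3.2, and return 0 if it asks for more than $m$ claims. This changes the law of the output by at most $P(N>m)$, which gives the upper bound. For the lower bound, apply Theorem 3.3 at the uniform distribution, with $N=m$ and $\Delta\asymp\sqrt m$. □

The lower bound holds equally for any other target family in which some event has probability increasing at rate $\sqrt m$ on $[q,q+m^{-1/2}]$.

## 5 Discussion

A prior for VaR alone can be updated by an exact likelihood, with no model for the claims. For distributions that are regular near the VaR, the typical number of claims required agrees, to first order, with that of the approximate methods. The cost of exactness lies in rare long runs. The efficient sample size is exceeded by a fixed factor with probability $(n^\star)^{-1/4+o(1)}$, and the tail then decays with Bahadur's exponent. Theorem 3.3 shows that these runs cannot be avoided even when the true density is smooth, because the procedure must also be exact at nearby distributions.

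The results have limits. The posterior (3) conditions on $T$, and not on $N$ or the raw claims. The level $q$ is fixed, so nothing is asserted when the expected number of exceedances stays bounded. Our constants have not been optimized, and the resulting $\sigma_0$ is far too small for a portfolio of a few hundred claims. Practical constants, and the correct power of the logarithm in the tail of $N$, remain open.

## A Proofs of Theorems 3.2 and 4.1

### A.1 Proof of Theorem 3.2(a)

In this subsection $C$ depends only on $q$, $\sigma$ is small, and $k=k_\sigma$. By the truncation of $\hat s$, both $\beta$ and $n\sigma^2$ lie in $[\Lambda^{-C},\Lambda^C]$. Also $n\ge n_0$, $\beta\le2\log n$, $\log n\le3\Lambda$ and $\beta/n\le\tau$.

The Cauchy density satisfies
$$|c'|\le c/\tau,\qquad|c^{(i)}|\le(i+1)!\,\tau^{-i}c,\qquad c(x+y)\le(1+|y|/\tau)^2c(x).\tag{13}$$
The density $k$ inherits these bounds, and $\Lambda^{-C}\le c/k\le\Lambda^C$.

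For $K\sim\mathsf{Bin}(n,p)$, put $Z_p=p-K/n$ and $\Gamma(x,p)=Ec(x-\beta Z_p)$. Subscripts on $\Gamma$ denote derivatives.

**Lemma A.1.** *If $|p-q|\le\min(q,1-q)/2$, then each of*
$$\{Ec(x-\beta Z_p)^4\}^{1/4},\quad|\Gamma_p|,\quad\sigma|\Gamma_{xp}|,\quad\sigma|\Gamma_{pp}|,\quad\sigma^2|\Gamma_{xx}|,\quad\sigma^{i-1}|\delta^{(i)}(x)|\ \ (i=0,1,2)$$
*is at most $\Lambda^Ck(x)$.*

*Proof.* Each moment of $\beta Z_p/\sigma$ is bounded. With (13), this gives the first bound and the bound on $\Gamma_{xx}$.

Next, $\partial_pEF(K)=nE\{F(K'+1)-F(K')\}$, where $K'\sim\mathsf{Bin}(n-1,p)$. Hence $\Gamma_p=E\,e(z,p)$, where $z=x-\beta(p-K'/n)$ and
$$e(z,p)=n\{c(z+\beta/n)-c(z)\}-\beta\{pc'(z+\beta/n)+(1-p)c'(z)\}.$$
By Taylor's theorem, $|e|$, $|\partial_pe|$ and $\tau|\partial_ze|$ are at most $C\beta^2n^{-1}\tau^{-2}c(z)\le\Lambda^Cc(z)$. This bounds $\Gamma_p$ and $\Gamma_{xp}$. A second use of the binomial identity bounds $\Gamma_{pp}$.

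For $\delta$, use Lindeberg's argument. Replace the $n$ summands of $\beta Z_q$, one at a time, by $\mathsf N(0,\sigma^2/n)$ variables. The first two moments match. By (13), each replacement changes the expectation of $c^{(i)}$ by at most $C\Lambda^2(\sigma/\sqrt n)^3\tau^{-3-i}c(x)$. Summing over the $n$ replacements gives the bound. □

With $x=t-\theta$, we have $\gamma(t\mid\theta,p)=\Gamma(x+\beta(p-q),p)+\delta(x)$. Consequently
$$\lambda_b=(\beta-b)k'-\beta\delta'+\Gamma_p(\cdot,q),$$
and the lemma gives
$$|\lambda_b|\le(|b-\beta|/\tau+\Lambda^C)k,\qquad|\lambda_b'|\le\Lambda^C(|b-\beta|\sigma^{-2}+\sigma^{-1})k.\tag{14}$$

We now verify the conditions of Theorem 3.1. By (13) and (14),
$$|\Psi_j(t\mid\theta',S)|\le\Lambda^C\sigma^{-3}(\log m_j)\,k(t-\theta)\le m_j^2\,k(t-\theta),$$
which is (i).

For (ii), let $V$ be the average of $|Z|$ over the $2^j$ blocks. Then $EV\le n^{-1/2}$, and changing one sign changes $V$ by at most $1/m_j$. By the inequalities of McDiarmid and Hoeffding, the event
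$$\{V\le(1+\Lambda)n^{-1/2},\ \ |Z(S)|\le w_j\}$$
fails with probability at most $\exp(-2^{j+1}\Lambda^2)+2\exp\{-2(\log m_j)^2\}\le m_j^{-31}$.

On this event, (13) and Jensen's inequality show that the block average of $c(x-\beta Z)$ is at least
$$(1+\beta V/\tau)^{-2}c(x)\ge\Lambda^{-C}k(x).$$
By Lemma A.1, (4) and (14), the other terms of $\Psi_j$ have total absolute value at most
$$\{\Lambda^C\sigma+\Lambda^Cw_0+2r_0/\tau+n^{-3/4}\}k(x)\le\Lambda^C\sigma^{1/2}k(x).$$
So $\Psi_j\ge0$ for small $\sigma$, and Theorem 3.1 proves (1). □

### A.2 Slopes and candidates

From now on $P\in\mathcal R(M)$. We may assume $m$ is large, since bounded $m$ can be absorbed into the constants. The symbol $\lesssim$ hides a factor $C(\log m)^C$, with $C$ as in the theorem being proved. We consider a level $j$ with $m/3\le m_j\le m$, and write $w=w_j$.

*Slopes.* Call $\hat s(m)$ *accurate* if $|\hat s(m)-s|\le C_1m^{-1/4}(\log m)^{3/2}$. For suitable $C_1$, this has probability at least $1-m^{-5}$. Indeed, with that probability the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality places the two uniform order statistics involved within $Cm^{-1/2}\log m$ of $q$, and Chernoff's bound makes their spacing $m^{-1/2}\{1+O(m^{-1/4}\log m)\}$. The definition of $\mathcal R(M)$ then gives accuracy.

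Let $\mathcal H_m$ be the event that $\hat s(m')$ is accurate for every integer $m'\ge m^{1/3}$. Its complement has probability $O(m^{-4/3})$. Suppose that $\mathcal H_m$ holds and that
$$\text{either }n\le\sqrt{m/3}\quad\text{or}\quad|b_0-s|\le Cn^{-1/4}(\log n)^{3/2}.\tag{15}$$
By (5), the last update level $i\le j$ then has $|b_i-s|\le Cm_i^{-1/4}(\log m_i)^{3/2}$. If $i<j$, we would have
$$|\hat s(m_{i+1})-b_i|w_{i+1}\le Cm_i^{-3/4}(\log m_i)^{5/2}\le r_i-r_{i+1},$$
forcing another update. So $i=j$, and
$$\rho_j\lesssim m^{-3/4},\qquad|b_j-s|\lesssim m^{-1/4}.\tag{16}$$

*Candidates.* Let $\mathcal E$ be the event on which the main uniforms satisfy three conditions:

- their empirical distribution function is within $w$ of the identity;
- the empirical distribution function of each block is within $n^{-1/2}\log m$ of the identity;
- all spacings of the pooled sample are at most $w^2$.

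The DKW inequality and union bounds give $P(\mathcal E^c)\le1/m$.

Let $S(y)$ be the vector of signs $1\{U_i\le q+y\}$, and write $Z(y)=Z(S(y))$. On $\mathcal E$, every candidate $(\theta,S)$ satisfies
$$S=S(y)\quad\text{and}\quad|\theta-\theta^\star-sy|\lesssim m^{-3/4},\qquad\text{for some }|y|\le2w.\tag{17}$$
To see this, take $q+y=U_{(J)}$. On $\mathcal E$ we also have $|Z(y)|\le3w$ for $|y|\le2w$.

On each side of zero, $\{Z(y)-Z(0)+y\}/(1-|y|)$ is a martingale in $|y|$ with variance $O(|y|/m)$. Doob's inequality gives Bahadur's bound
$$E\sup_{|y|\le2w}|Z(y)-Z(0)+y|\lesssim m^{-3/4}.\tag{18}$$

Finally, let $Y(t\mid\theta,S)=\bar g+\lambda_{b_j}Z(S)$, the sum of the first two terms of $\Psi_j$. In both of our schemes $\int Y\,dt=1$. So by (6) and (8), conditionally on the pilot,
$$P(\text{no stop by level }j)\le\frac1m+\int E\Big[1_{\mathcal E}\sup_{\text{candidates}}|\Psi_j(t\mid\theta,S)-Y(t\mid\theta^\star,S^\star)|\Big]dt.\tag{19}$$

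### A.3 Proof of Theorem 3.2(b)

Since $m\ge n^\star$, we have $\sigma^{-2}\le Cm$, and so $\Lambda\lesssim1$. Condition on a pilot outcome in $\mathcal H_m$.

If $n>\sqrt{m/3}$, then $m_*\ge m^{1/3}$, so $\hat s(m_*)$ is accurate. In that case $n=\{1+o(1)\}n^\star$ as $m\to\infty$, and the second alternative in (15) holds. Thus (15) always holds, and $n\le m/(1+\eta/2)$.

Let $j$ be the largest level with $m_j\le m/(1+\eta/2)$. Then $m_j\ge m/3$. The pilot uses only $o(m)$ claims through this level, so stopping by level $j$ implies $N\le m$.

Put $b=b_j$, $d=|\beta-s|\lesssim1$, $x=t-\theta^\star$, and
$$\varepsilon=\sigma^{-1}m^{-3/4}+d\,\sigma^{-2}m^{-1}.$$
We show that the integrand in (19) is $\lesssim\varepsilon k(x)$. Since $w\lesssim\sigma$, inequality (13) shows that shifts of size $\lesssim w$ change $c$ and $k$ by factors $\lesssim1$.

*Reduction to one parameter.* By (16), the last term of $\Psi_j$ is $\lesssim\varepsilon k(x)$. On $\mathcal E$, the bounds (13) and (14) and Lemma A.1 give $|\partial_\theta Y|\lesssim k(x)/\sigma$ whenever $|\theta-\theta^\star|\lesssim w$ and $S=S(y)$ with $|y|\le2w$. By (17), we may therefore replace $\theta$ by $\theta^\star+sy$ at a cost $\lesssim\varepsilon k(x)$. It remains to bound $\sup_{|y|\le2w}|Y(y)-Y(0)|$, where
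$$Y(y)=H(y)+\delta(x-sy)+\lambda_b(x-sy)Z(y).$$
Here $H(y)$ is the average over blocks of $c(z(y))$, with
$$z(y)=x-sy-\beta\{q-K(y)/n\},$$
and $K(y)$ counts the uniforms in the block that are at most $q+y$.

*The mean of $H$.* We have
$$EH(y)+\delta(x-sy)=\Gamma(x+(\beta-s)y,\,q+y)+\delta(x-sy).$$
This function has derivative $\lambda_s(x)$ at zero. By Lemma A.1, its second derivative is $\lesssim(d^2\sigma^{-2}+\sigma^{-1})k(x)$ in absolute value. Its increment from 0 to $y$ is therefore $\lambda_s(x)y$, with error $\lesssim\varepsilon k(x)$.

*The correction term.* The increment of $\lambda_b(x-sy)Z(y)$ from 0 to $y$ equals
$$-\lambda_s(x)y+(b-s)k'(x)y+\lambda_b(x)\{Z(y)-Z(0)+y\}+\{\lambda_b(x-sy)-\lambda_b(x)\}Z(y).$$
The first term cancels the drift just found. By (14), (16) and (18), each of the other three has expected supremum $\lesssim\varepsilon k(x)$ on $\mathcal E$. For the last one we use $|b-\beta|\le d+|b-s|$ and $\sigma^{-1}\le C\sqrt m$.

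*The fluctuation of $H$.* For $y\ge0$, the process $K(y)$ has unit jumps with intensity $a=(n-K(y))/(1-q-y)$. So $c(z(y))$ is a martingale plus the integral of
$$\mu(y)=-s\,c'(z)+a\{c(z+\beta/n)-c(z)\}.$$
Taylor's theorem gives
$$|\mu|\lesssim(d+|a/n-1|+\sigma)\,\sigma^{-1}c(z).$$
The $L^4$ norm of $a/n-1$ is $\lesssim\sigma$, and that of $c(z)$ is $\lesssim k(x)$ by Lemma A.1. Hence the $L^2$ norm of $\mu$ is $\lesssim(d/\sigma+1)k(x)$.

Now average over the $m_j/n$ independent blocks. The centered integral term has expected supremum
$$\lesssim w\sqrt{n/m}\,(d/\sigma+1)k(x)\lesssim\varepsilon k(x).$$
The averaged martingale, started at zero, has variance at $y=2w$
$$\lesssim\frac nm\cdot wn\cdot\frac{\beta^2}{n^2\tau^2}\,k(x)^2\lesssim\sigma^{-2}m^{-3/2}k(x)^2,$$
so Doob's inequality bounds its expected supremum by $\lesssim\varepsilon k(x)$. For $y\le0$, run the count downward, with intensity $K(y)/(q+y)$; the same estimates apply.

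Combining these bounds in (19), and averaging over the pilot, gives
$$P(N>m)\lesssim\sigma^{-1}m^{-3/4}+\sigma^{-2}m^{-1}Ed.$$
The accuracy bound for $\hat s(m_*)$ and its truncation give $Ed\lesssim\sigma^{1/2}$. Since $\sigma^{-1/2}\le Cm^{1/4}$, the stated tail bound follows.

As $\sigma\to0$, this bound shows that $P\{N>(1+\eta)n^\star\}\to0$ for every $\eta>0$. Also $N\ge n$, and $n/n^\star\to1$ in probability. Hence $N/n^\star\to1$ in probability. □

### A.4 Proof of Theorem 4.1

Apply Algorithm 1 with
$$g=k(t\mid\theta)=\prod_{i=1}^\nu\omega q(1-q)e^{-\omega\ell_\theta(t_i)},\qquad\tau=\frac1{\nu\omega},\qquad b_0=1,$$
and with $n$ a large constant. Then $\lambda_b=b\,\partial_\theta k$, and $k(t\mid\theta')\le e^{1/\tau}k(t\mid\theta)$ for $\theta,\theta'\in[0,1]$. This gives condition (i) of Theorem 3.1. When $|Z(S)|\le w_j$,
$$\Psi_j/k\ge1-(2w_j\log m_j+r_0)/\tau-n^{-3/4}\ge0,$$
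so Hoeffding's inequality gives (ii). The scheme is therefore exact.

For the tail, let $j$ be the largest level with $m_j\le2m/3$. For large $m$, stopping by this level implies $N\le m$, and (15) holds. So (16) holds on $\mathcal H_m$. On $\mathcal E$, all candidates have $|\theta-\theta^\star|\le Cw$.

Suppose no $t_i$ is within $2Cw$ of $\theta^\star$. Then $\log k(t\mid\cdot)$ is affine on the range of the candidates, and
$$\Psi_j(t\mid\theta,S)-Y(t\mid\theta^\star,S^\star)=\partial_\theta k(t\mid\theta^\star)\big[\theta-\theta^\star+b_j\{Z(S)-Z(S^\star)\}\big]$$
up to an error $\lesssim m^{-3/4}k(t\mid\theta^\star)$. By (16)–(18), the bracket has expected supremum $\lesssim m^{-3/4}$ on $\mathcal E$.

For the remaining $t$, the difference is $\lesssim w\,k(t\mid\theta^\star)$ in absolute value. These $t$ have probability $O(w)$ under $k(\cdot\mid\theta^\star)$, so they contribute $\lesssim1/m$. The result follows from (19). □
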